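# Sharp tail conditions for eventual convexity of mutual information along the Ornstein-Uhlenbeck flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an initial distribution must satisfy for mutual information to be eventually convex along the Ornstein-Uhlenbeck flow. For every initial distribution with finite variance, we prove an asymptotic formula for the second time derivative that decides the question outside one boundary case. Finite variance and finite Fisher information are not enough. The optimal moment condition is $\mathbb E[\|X_0\|^2\sqrt{\log(e+\|X_0\|)}]<\infty$. The optimal tail condition is $\limsup_{r\to\infty} r^2\sqrt{\log r}\,\mathbb P(\|X_0\|>r)<\sqrt{2\pi}\,\mathrm{Var}(X_0)$, with the same constant in every dimension. We find the corresponding optimal conditions for every higher derivative, and extend the convexity criterion to distributions of infinite variance in the Feller class. Finally, a third moment gives a convexity time independent of the dimension, and no moment of lower order does.

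## I. Introduction

The Ornstein-Uhlenbeck (OU) flow gradually replaces a random vector $X_0$ by Gaussian noise. The mutual information $I(X_0;X_t)$ measures how much of the starting point remains at time $t$. It always decreases, and it is convex when the rate of information loss is also decreasing.

Wibisono and Jog studied this convexity along the OU flow [1] and the heat flow [2]. They showed that it can fail at small time. Along the OU flow, they proved that it holds at all large times if the initial distribution is strongly log-concave, or bounded, or has finite fourth moment and Fisher information. Zou, Fan, Gao and Wang [3] extended the log-concave result to a class of Fokker-Planck flows. Decay rates for mutual information were obtained in [4].

Large time corresponds to low signal-to-noise ratio (SNR) in a Gaussian channel. There the first derivative of mutual information is governed by the variance alone [5], [6]. Higher derivatives have been computed, and expanded at zero SNR under stronger moment assumptions [7]–[9]. There are also bounds on the second derivative that hold for every input [10], but they do not determine the sign needed here. To our knowledge, no moment condition below the fourth was known to give eventual convexity, and no example was known in which it fails.

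In this paper we ask which property of the initial distribution decides eventual convexity. Whenever the variance is finite, $I(X_0;X_t)$ is asymptotic to a decaying exponential, so one might expect finite variance to suffice. It does not. A small mass far from the origin remains recognizable for a long time and is then lost in the noise abruptly. It may carry a vanishing share of the information and still dominate the second derivative.

Our first main result is an asymptotic formula for the second derivative, valid for every initial distribution with finite variance. It compares the variance with the second moment carried by a thin spherical shell whose radius grows with time. This decides eventual convexity except in a case of equality, and it gives the optimal moment and tail conditions. We extend the formula to distributions of infinite variance in the Feller class, such as the Cauchy distribution.

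We then treat higher derivatives. The $k$-th derivative eventually has sign $(-1)^k$ if $\|X_0\|^2\log^{(k-1)/2}(e+\|X_0\|)$ is integrable. For a time threshold that does not depend on the dimension, the critical moment is instead $\|X_0\|^{k+1}$. Counterexamples show that both conditions are optimal. All our theorems include the heat flow.

The underlying phenomenon is familiar in sparse estimation. A spike of probability $p$ becomes visible in unit noise at height $\sqrt{2\log(1/p)}$ [11], [12]. The transition has a Gaussian profile [13], and it causes sudden changes in the estimation error [14], [15]. Our main technical step shows that a single such threshold governs an arbitrary weak input in fixed dimension, accurately enough to control derivatives of every order.

## II. Background and problem setup

### A. The OU flow as a Gaussian channel

We consider $dX=-\alpha X\,dt+\sqrt2\,dW$ in $\mathbb R^n$. For $\alpha>0$ this is the OU process with target measure $\mathcal N(0,\frac1\alpha I)$, and for $\alpha=0$ it gives the heat flow. Throughout, $X_0$ is not almost surely constant, and $\mathrm{Var}$ denotes the trace of the covariance matrix.

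Up to rescaling, $X_t$ is the observation $\sqrt s\,X_0+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $X_0$ and

$$s=s(t)=\frac{\alpha}{e^{2\alpha t}-1}.$$

Formulas at $\alpha=0$ are understood as limits, so that $s=\frac1{2t}$ for the heat flow.

For a random vector $\theta$ independent of $Z$, let $Y=\theta+Z$ and define

$$\mathcal I(\theta)=I(\theta;Y),\qquad \mathcal I_j(\theta)=\frac{d^j}{du^j}\mathcal I(e^u\theta)\Big|_{u=0},$$

$$\mathcal M(\theta)=\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}(\theta\,|\,Y),\qquad \mathcal C(\theta)=\mathbb E\,\|\mathrm{Cov}(\theta\,|\,Y)\|_{\mathrm{HS}}^2.$$

### B. Derivatives of mutual information

The following facts are standard; see [5], [7], [16], or Appendix A.

**Lemma 1.** *Suppose $\theta$ has a finite moment of some positive order. Then $u\mapsto\mathcal I(e^u\theta)$ is smooth, $\mathcal I_1=\mathcal M$, and $\mathcal I_2=2\mathcal M-2\mathcal C$. For $j\ge1$, the functional $\mathcal I_j$ is continuous under convergence in distribution, and it is bounded by a constant depending only on $n$ and $j$.*

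We have $I(X_0;X_t)=\mathcal I(e^uX_0)$ with $e^{2u}=s$, and $-\frac d{dt}=(s+\alpha)\frac d{du}$. Therefore, with $\theta=\sqrt s\,X_0$,

$$(-1)^k\frac{d^k}{dt^k}I(X_0;X_t)=\sum_{j=1}^k b_{k,j}\,\mathcal I_j(\theta). \tag{1}$$

Here the $b_{k,j}$ are homogeneous polynomials of degree $k$ in $(s,\alpha)$ with nonnegative coefficients, and $b_{k,k}=(s+\alpha)^k$. For $k=2$ this is the formula used in [1]:

$$\frac{d^2}{dt^2}I(X_0;X_t)=2(s+\alpha)^2\Big(\frac{2s+\alpha}{s+\alpha}\,\mathcal M(\theta)-\mathcal C(\theta)\Big). \tag{2}$$

### C. Derivatives for weak inputs

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $\varphi^{(j)}=(-1)^j\mathrm{He}_j\,\varphi$. For $k\ge2$, set

$$h_k=\mathrm{He}_{k-2}\,\varphi,\qquad \beta_k=\max_{x\in\mathbb R}h_k(x).$$

For example, $\beta_2=1/\sqrt{2\pi}$ and $\beta_3=1/\sqrt{2\pi e}$.

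We consider inputs depending on a parameter $\lambda\to\infty$, and write $\delta=e^{-\lambda^2/2}$. A quantity is *negligible* if it is $O(\lambda^{-N}\delta)$ for every $N$. The next lemma is our main tool.

**Lemma 2.** *Fix $n\ge1$ and $k\ge2$. Let $\theta$ be a random vector in $\mathbb R^n$ depending on $\lambda$, with a finite moment of some positive order, such that*

$$\mathbb E\min\{\|\theta\|^2,\lambda^2\}=O(\lambda^2\delta). \tag{3}$$

*Let $B=\mathbf 1\{\|\theta\|>\frac{\lambda}{10k}\}$, $p=\mathbb P(B=1)$, $\mu=\mathbb E[\theta;B=0]$, and $w=\lambda-\|\theta\|$. Then for $2\le j\le k$, up to negligible terms,*

$$\mathcal M(\theta)=\mathbb E[\|\theta\|^2\Phi(w)]-\|\mu\|^2+O(p\lambda\log^2\lambda), \tag{4}$$

$$\mathcal I_j(\theta)=2^{j-1}\big(\mathbb E[\|\theta\|^2;B=0]-\|\mu\|^2\big)-\lambda^{j-1}\mathbb E[\|\theta\|^2h_j(w)]+O(p\lambda^j\log^2\lambda), \tag{5}$$

$$\mathcal C(\theta)=\big(\tfrac12+o(1)\big)\,\lambda\,\mathbb E[\|\theta\|^2\varphi(w)]+O(\lambda\delta). \tag{6}$$

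The error terms in Lemma 2 depend on the dimension. The following estimate does not.

**Lemma 3.** *Let $k\ge2$, and let $\theta$ be centered with a finite moment of order $k+1$. Then*

$$\mathcal C(\theta)\le\mathbb E\|\theta\|^3,\qquad \mathcal M(\theta)\ge\mathbb E\|\theta\|^2-2\,\mathbb E\|\theta\|^3. \tag{7}$$

*Moreover, there is a constant $A_k$ depending only on $k$ such that, for $1\le j\le k$,*

$$\big|\mathcal I_j(\theta)-2^{j-1}\mathbb E\|\theta\|^2\big|\le A_k\big(\mathbb E\|\theta\|^3+\mathbb E\|\theta\|^{k+1}\big). \tag{8}$$

## III. Convexity of mutual information

We now state our main results; the proofs are in the Appendix. We write $R=\|X_0\|$, and set $\kappa_k=1$ if $\alpha>0$ and $\kappa_k=k!$ if $\alpha=0$. For $k\ge2$ and $r>1$, define

$$\Theta_k(r)=(\log r)^{\frac{k-1}2}\,\mathbb E\Big[R^2\,h_k\Big(2\sqrt{\log r}\,\Big(1-\frac Rr\Big)\Big)\Big],$$

$$\tau_k=\limsup_{r\to\infty}\,r^2(\log r)^{\frac{k-1}2}\,\mathbb P(R>r).$$

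Thus $\Theta_2(r)$ weighs the second moment in a shell of radius $r$ and width about $r/\sqrt{\log r}$. For large $t$, let $r_t$ be the larger solution of $4r^{-2}\log r=s(t)$. Then $r_t$ increases continuously to infinity.

### A. Eventual convexity when the variance is finite

**Theorem 1.** *Suppose $\mathrm{Var}(X_0)<\infty$. As $t\to\infty$,*

$$\frac{d^2}{dt^2}I(X_0;X_t)=2s(s+\alpha)^2\Big(\kappa_2\mathrm{Var}(X_0)-(1+o(1))\,\Theta_2(r_t)+o(1)\Big).$$

*In particular, mutual information is eventually convex if $\limsup_{r\to\infty}\Theta_2(r)<\kappa_2\mathrm{Var}(X_0)$. It is not eventually convex if $\limsup_{r\to\infty}\Theta_2(r)>\kappa_2\mathrm{Var}(X_0)$.*

The criterion involves only the variance and the distribution of the norm. The directions in which the distant mass lies play no role. The criterion is also the same for every $\alpha>0$.

**Corollary 1.** *Suppose $\mathrm{Var}(X_0)<\infty$. Each of the following conditions implies that mutual information is eventually convex:*

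1. *$\tau_2<\sqrt{2\pi}\,\kappa_2\mathrm{Var}(X_0)$;*
2. *$\mathbb E[R^2\sqrt{\log(e+R)}]<\infty$;*
3. *$R$ has a nonincreasing density on some half-line $(r_0,\infty)$.*

Condition 2 replaces the fourth moment and Fisher information assumptions of [1, Theorem 3] and [2, Theorem 3]. We show in §IV that conditions 1 and 2 are optimal. Condition 3 shows that a counterexample with finite variance must have an irregular tail.

### B. Eventual convexity when the variance is infinite

We say $X_0$ is in the *Feller class* [17] if

$$r^2\,\mathbb P(R>r)=O\big(\mathbb E[R^2;R\le r]\big)\quad\text{as } r\to\infty.$$

This holds, for example, whenever $\mathbb P(R>r)$ is regularly varying with negative index. Define

$$Q(r)=\mathbb E\min\{R^2/r^2,1\},\qquad \lambda(r)=\sqrt{2\log(1/Q(r))},$$

$$\Xi(r)=\frac{\lambda(r)\,\mathbb E\big[R^2\varphi\big(\lambda(r)(1-R/r)\big)\big]}{2\,\mathbb E\big[R^2\Phi\big(\lambda(r)(1-R/r)\big)\big]}.$$

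**Theorem 2.** *Suppose $X_0$ is in the Feller class and has infinite variance. Then $I(X_0;X_t)$ is finite for $t>0$. Let $r$ be the largest solution of $\lambda(r)^2/r^2=s(t)$. As $t\to\infty$,*

$$\frac{\frac{d^2}{dt^2}I(X_0;X_t)}{-\frac d{dt}I(X_0;X_t)}=2(s+\alpha)\Big(\kappa_2-(1+o(1))\,\Xi(r)+o(1)\Big).$$

*In particular, mutual information is eventually convex if $\limsup_{r\to\infty}\Xi(r)<\kappa_2$, and it is not if $\limsup_{r\to\infty}\Xi(r)>\kappa_2$.*

For example, suppose $R$ has a density asymptotic to $Cr^{-1-b}$ with $0<b<2$. The numerator of $\Xi(r)$ is asymptotic to $Cr^{2-b}$, and the denominator to $2Cr^{2-b}/(2-b)$. Hence $\Xi(r)\to1-\frac b2$, and mutual information is eventually convex. This covers the isotropic stable distributions, including the Cauchy distribution.

### C. Eventual signs of higher derivatives

**Theorem 3.** *Let $k\ge2$, and suppose $\mathrm{Var}(X_0)<\infty$ and $\tau_k<\infty$. As $t\to\infty$,*

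$$(-1)^k\frac{d^k}{dt^k}I(X_0;X_t)=2^{k-1}s(s+\alpha)^k\Big(\kappa_k\mathrm{Var}(X_0)-\Theta_k(r_t)+o(1)\Big).$$

*The left-hand side is positive for all large $t$ if $\beta_k\tau_k<\kappa_k\mathrm{Var}(X_0)$. In particular, this holds if*

$$\mathbb E\big[R^2\log^{(k-1)/2}(e+R)\big]<\infty.$$

Each further derivative therefore costs half a power of the logarithm. If $X_0$ has a finite moment of any order greater than two, then every derivative eventually has the alternating sign, after a time that may depend on its order.

### D. A time threshold independent of the dimension

Let $M_b=\mathbb E\|X_0-\mathbb EX_0\|^b$. Lemma 3 gives the following nonasymptotic result.

**Theorem 4.** *For each $k\ge2$ there is a constant $C_k$, depending only on $k$, with the following property. If $M_{k+1}<\infty$, then $(-1)^j\frac{d^j}{dt^j}I(X_0;X_t)\ge0$ for all $1\le j\le k$ and all*

$$t\ge\frac1{2\alpha}\log\Big(1+C_k\,\alpha\Big(\frac{M_{k+1}}{M_2}\Big)^{\frac2{k-1}}\Big).$$

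*We may take $C_2=9$.*

Wibisono and Jog observed that the threshold in [1, Theorem 3] diverges as $\alpha\to0$. The convexity threshold above tends to the finite limit $\frac92(M_3/M_2)^2$.

## IV. Nonconvexity of mutual information

### A. Mixtures of distant Gaussians

The moment conditions and tail constants in Corollary 1 and Theorem 3 cannot be improved in any dimension, even among smooth densities.

**Theorem 5.** *Fix $n\ge1$, $k\ge2$, $\alpha\ge0$ and $\eta>0$. Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous, with $\psi(r)=o(r^2\log^{(k-1)/2}r)$ as $r\to\infty$. There is a countable mixture $X_0$ of Gaussians with identity covariance, having finite variance and finite Fisher information, such that*

$$\mathbb E\,\psi(R)<\infty,\qquad \beta_k\tau_k\le(1+\eta)\,\kappa_k\mathrm{Var}(X_0),$$

*and $\frac{d^k}{dt^k}I(X_0;X_t)$ takes both signs at arbitrarily large times.*

For $k=2$, mutual information thus has infinitely many intervals of strict concavity. When $\alpha>0$ these intervals must be short. Indeed, by Lemma 1,

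$$\frac d{dt}\log\frac{\mathcal M}{s}=2(s+\alpha)\frac{\mathcal C}{\mathcal M}\ge0,$$

and by (2) this exceeds $2\alpha$ wherever the second derivative is negative. Since $\mathcal M/s\le\mathrm{Var}(X_0)$, the set of such times $t\ge1$ has finite measure.

### B. Sparse vectors in high dimension

The moment of order $k+1$ in Theorem 4 cannot be replaced by one of lower order.

**Theorem 6.** *Fix $k\ge2$, $2\le b<k+1$, $\alpha\ge0$ and any time $t>0$. There is a dimension $n$ and a centered, finitely supported $X_0$ in $\mathbb R^n$ with $1\le M_2\le M_b\le2$, such that $(-1)^k\frac{d^k}{dt^k}I(X_0;X_t)<0$ at time $t$.*

## V. Discussion and future work

We have shown that, for initial distributions with finite variance or in the Feller class, eventual convexity depends on how much second moment can lie in a thin distant shell. The same mechanism gives the optimal moment condition for each higher derivative, both in fixed dimension and uniformly over dimensions.

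Two cases remain undecided. The first is equality in the criteria of Theorems 1 and 2, where lower-order terms matter. The second is that of tails outside the Feller class. There the information within the distant part of the distribution, which we treat as an error term, may be of leading order. We do not expect a criterion in terms of the norm alone in that case.

It would also be interesting to find the critical tail for a general Fokker-Planck flow. Our proof suggests that it is set by the time the process takes to return from a distant point, and by the fluctuations of that time.

## Appendix

### A. Proof of Lemma 1

Let $g$ be the density of $\theta+\sqrt\tau Z$, and let $H(g)$ be its entropy. With $\tau=e^{-2u}$,

$$\mathcal I(e^u\theta)=H(g)-\tfrac n2\log(2\pi e\tau).$$

Each ratio $\partial^\nu g/g$ is a power of $\tau$ times the conditional expectation of a polynomial in $Z$. Hence all its moments under $g$ are bounded independently of $\theta$, locally uniformly in $\tau$. The function $\log g$ also has all moments under $g$. This follows because $g$ is bounded, $(1+\|y\|)^{-n-1}/g(y)$ has bounded mean, and $\log(1+\|y\|)$ has all moments.

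These bounds justify the usual differentiations and integrations by parts. They give $\partial_\tau H=\frac12J$ and $\partial_\tau J=-K$, where

$$J=\int g\,\|\nabla\log g\|^2=-\int g\,\Delta\log g,\qquad K=\int g\,\|\nabla^2\log g\|_{\mathrm{HS}}^2.$$

At $\tau=1$ we obtain $\mathcal I_1=n-J$ and $\mathcal I_2=2J-2K$. The stated formulas follow from $-\nabla^2\log g(y)=I-\mathrm{Cov}(\theta\,|\,Y=y)$.

By further differentiation, each $\mathcal I_j$ with $j\ge1$ equals $\int gF_j$, where $F_j$ is a fixed polynomial in the ratios $\partial^\nu g/g$. This gives the uniform bound. If $\theta$ converges in distribution, then $g$ and $F_j$ converge pointwise, $g$ converges in $L^1$, and $\int gF_j^2$ stays bounded. Hence $\int gF_j$ converges. ∎

### B. Two differentiation formulas

Let $\gamma$ be the density of $Z$. Let $\zeta=\langle\theta,Z\rangle/\|\theta\|$, with $\zeta=Z_1$ when $\theta=0$. Then $\zeta$ is standard normal and independent of $\theta$. In Appendices B–D, a superscript $(j)$ denotes the $j$-th derivative in $u$ at $u=0$.

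At $y=\theta+Z$ we have

$$\frac{\partial^j}{\partial u^j}\gamma(y-e^u\theta)\Big|_{u=0}=P_j\,\gamma(Z),\qquad P_j=\sum_{i=1}^jS(j,i)\,\|\theta\|^i\,\mathrm{He}_i(\zeta), \tag{9}$$

where the $S(j,i)$ are Stirling numbers of the second kind. In particular $S(j,j)=1$.

For bounded $\theta$, let $f_u(y)=\mathbb E\,\gamma(y-e^u\theta)/\gamma(y)$ and $f=f_0$. Then

$$\mathcal I(e^u\theta)=\tfrac12e^{2u}\,\mathbb E\|\theta\|^2-\int\gamma f_u\log f_u.$$

Since $\int\gamma f_u=1$, differentiating $j\ge1$ times gives

$$2^{j-1}\mathbb E\|\theta\|^2-\mathcal I_j(\theta)=\int\gamma f^{(j)}\log f+\sum c_{j_1,\dots,j_m}\int\gamma f\prod_{l=1}^m\frac{f^{(j_l)}}f. \tag{10}$$

The sum is over $m\ge2$ and positive integers with $j_1+\dots+j_m=j$. Its coefficients are universal, and $c_{1,1}=1$.

### C. Proof of Lemma 2

Set $c=\frac1{10k}\le\frac1{20}$ and $\ell=\log\lambda$. The letter $C$ denotes constants independent of $\lambda$. By (3),

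$$p=O(\delta),\qquad \mathbb E[\|\theta\|^2;B=0]=O(\lambda^2\delta).$$

Let $\theta_i$ have the distribution of $\theta$ given $B=i$. If $p=0$, all terms involving $B=1$ are absent. By the chain rule,

$$\mathcal I(e^u\theta)=H(B)-H(B\,|\,e^u\theta+Z)+(1-p)\,\mathcal I(e^u\theta_0)+p\,\mathcal I(e^u\theta_1). \tag{11}$$

By Lemma 1, the derivatives of the last term are $O(p)$.

Let $\rho_{i,u}(y)=\mathbb E[\gamma(y-e^u\theta);B=i]$ and $\rho_i=\rho_{i,0}$. Define

$$q(y)=\mathbb P(B=1\,|\,Y=y)=\frac{\rho_1(y)}{\rho_0(y)+\rho_1(y)},$$

$$a_i(y)=\mathbb E[\theta\,|\,Y=y,B=i]=\nabla\log\frac{\rho_i}{\gamma}(y).$$

Inside expectations, these functions are evaluated at $Y$.

**Step 1: The central part of the input.** We claim that

$$\mathcal I_j(\theta_0)-2^{j-1}\mathrm{Var}(\theta_0)\ \text{ is negligible for }1\le j\le k. \tag{12}$$

Apply (10) to $\xi=\theta_0-\mathbb E\theta_0$, which satisfies $\|\xi\|\le2c\lambda$ and $\mathbb E\|\xi\|^2=O(\lambda^2\delta)$. Since $\xi$ is centered,

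$$f_u(y)-1=\mathbb E\,G_y(e^u\xi),\qquad G_y(v)=e^{\langle v,y\rangle-\|v\|^2/2}-1-\langle v,y\rangle.$$

The function $G_y$ and its gradient vanish at $v=0$. By Taylor's formula, $|f-1|$ and $|f^{(j)}|$ for $j\le k$ are at most

$$C\delta\,(\lambda+\|y\|)^Ce^{2c\lambda\|y\|}.$$

Jensen's inequality gives $f\ge e^{-\mathbb E\|\xi\|^2/2}\ge\frac12$ for large $\lambda$, so $|\log f|\le2|f-1|$. Each term on the right of (10) therefore contains $m$ such small factors, with $2\le m\le k$. Its integral is at most

$$C\lambda^C\delta^me^{2m^2c^2\lambda^2}\le C\lambda^C\delta^{2-1/25}.$$

This proves (12). In particular, $\mathcal C(\theta_0)=\mathcal I_1(\theta_0)-\frac12\mathcal I_2(\theta_0)$ is negligible.

We also need pointwise estimates. For $\|y\|\le2\lambda$, the quantities $\rho_0/\gamma-(1-p)$, $\rho_0^{(j)}/\gamma$ and $\nabla(\rho_0/\gamma)$ are bounded by

$$C\lambda^Ce^{2c\lambda^2}\,\mathbb E[\|\theta\|;B=0]\le C\lambda^C\delta^{1/2-4c}.$$

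Hence, uniformly for $\|y\|\le2\lambda$ and $1\le j\le k$,

$$\rho_0=(1+o(1))\,\gamma,\qquad \rho_0^{(j)}/\rho_0=o(1),\qquad a_0=o(1). \tag{13}$$

**Step 2: Distant outputs.** For fixed $m\ge0$, let

$$W_m(y)=\mathbb E[(1+\|Z\|)^m\,|\,Y=y,B=1].$$

By Jensen's inequality, $\rho_1W_m^2\le\sup_x(1+\|x\|)^{2m}\gamma(x)\le C$. Also $\rho_0(y)\le e^{-(\|y\|-c\lambda)^2/2}$ for $\|y\|\ge c\lambda$. Since $(2-c)^2/2>1$,

$$\int_{\|y\|>2\lambda}\sqrt{\rho_0\rho_1}\,(1+\|y\|)^m\,W_m\,dy\ \text{ is negligible.} \tag{14}$$

On $\{B=1\}$, define

$$z=\frac{\lambda^2-\|\theta\|^2}{2\|\theta\|},\qquad\text{so that}\qquad \|\theta\|(\zeta-z)=\tfrac12\big(\|Y\|^2-\|Z\|^2-\lambda^2\big). \tag{15}$$

If $\|Y\|>2\lambda$ and $\zeta<z$, then $\|Z\|^2>\frac34\|Y\|^2$. This implies $\|Z\|>\lambda$ and $\|\theta\|\le3\|Z\|$. Since $Z$ is independent of $B$,

$$\mathbb E\big[(\lambda+\|\theta\|+\|Z\|)^m;\ B=1,\ \|Y\|>2\lambda,\ \zeta<z\big]\ \text{ is negligible.} \tag{16}$$

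**Step 3: The detection threshold.** Let $\widehat Z=\mathbb E[Z\,|\,Y,B]$, and define the events

$$\mathcal E=\{B=1,\ \|Y\|\le2\lambda\},$$

$$\mathcal G=\mathcal E\cap\{\|Z\|\le\ell,\ \|\widehat Z\|\le\ell,\ \rho_1(Y)\ge\delta e^{-\ell^2}\}.$$

Since $\mathbb Ee^{\|Z\|^2/4}<\infty$, Jensen's and Markov's inequalities show that the first two conditions remove probability at most $Cpe^{-\ell^2/4}$ from $\mathcal E$. The third removes at most $\delta e^{-\ell^2}$ times the volume of the ball of radius $2\lambda$. Thus $\mathbb P(\mathcal E\setminus\mathcal G)$ is negligible.

Let $F$ be any fixed polynomial in $\lambda$, $\|\theta\|$, $\|Z\|$, $\|\widehat Z\|$ and $\log q$. We claim that $\mathbb E[F^2;\mathcal E]\le C\lambda^C\delta$. For the first four variables, use $\|\theta\|\le2\lambda+\|Z\|$ on $\mathcal E$, Jensen's inequality, and independence. For the last, use $|\log q|\le\log(1/\rho_1)$ and $\rho_1\le p\le C\delta$, which give

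$$\int_{\|y\|\le2\lambda}\rho_1\log^m(1/\rho_1)\,dy\le C\lambda^{n+2m}\delta.$$

The claim follows. By the Cauchy-Schwarz inequality,

$$\mathbb E[|F|;\mathcal E\setminus\mathcal G]\ \text{ is negligible.} \tag{17}$$

On $\mathcal G$ we have $\delta e^{-\ell^2}\le\rho_1(Y)\le C\delta$, whatever the shape of the distribution of $\theta_1$. Together with (13) and (15), this gives

$$\log\frac{q}{1-q}=\frac{\|Y\|^2-\lambda^2}2+O(\ell^2)=\|\theta\|(\zeta-z)+O(\ell^2)\quad\text{on }\mathcal G. \tag{18}$$

**Step 4: Proof of (4) and (5).** We have $H(B\,|\,e^u\theta+Z)=\int\Psi(\rho_{0,u},\rho_{1,u})\,dy$, where

$$\Psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b.$$

Its first derivatives are $\partial_a\Psi=\log(1+b/a)$ and $\partial_b\Psi=\log(1+a/b)$. Direct differentiation gives

$$|a^ib^{m}\,\partial_a^i\partial_b^{m}\Psi|\le C\frac{ab}{a+b}\quad\text{for }2\le i+m\le k. \tag{19}$$

The right side of (19) is at most $C\sqrt{ab}$. So are $a\,\partial_a\Psi$ and $b\,\partial_b\Psi$, because $\log(1+x)\le\sqrt x$.

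By (9) and the inequality $1+\|\theta\|\le(1+\|Y\|)(1+\|Z\|)$,

$$|\rho_1^{(j)}|/\rho_1\le C(1+\|y\|)^j\,W_{2j},\qquad |\rho_0^{(j)}|/\rho_0\le C(\lambda+\|y\|)^{2j}.$$

Also $W_iW_m\le W_{i+m}$ by Hölder's inequality. Hence each term in the $j$-th derivative of $\Psi(\rho_{0,u},\rho_{1,u})$ is at most

$$C\sqrt{\rho_0\rho_1}\,(\lambda+\|y\|)^{2j}\,W_{2j}.$$

For fixed $\lambda$, this bound has Gaussian decay in $y$, locally uniformly in $u$. We may therefore differentiate under the integral. By (14), the region $\|y\|>2\lambda$ contributes a negligible amount.

On $\|y\|\le2\lambda$ we use (13). The term $\rho_0^{(j)}\log(1+\rho_1/\rho_0)$ is at most $\rho_1$ in absolute value. By (19), the terms with two or more derivatives of $\Psi$ are at most $C\lambda^j\rho_1W_{2j}$. These terms integrate to $O(p\lambda^j)$. The only other term is $-\rho_1^{(j)}\log q$. Thus, up to negligible terms,

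$$\frac{d^j}{du^j}H(B\,|\,e^u\theta+Z)\Big|_{u=0}=\mathbb E[-P_j\log q;\mathcal E]+O(p\lambda^j).$$

By (18), $-\log q=\|\theta\|(z-\zeta)_++O(\ell^2)$ on $\mathcal G$. Moreover, $\mathbb E[|P_j|;\mathcal E]=O(p\lambda^j)$. Using (16) and (17), we can rewrite the right side, up to negligible terms, as

$$\mathbb E\big[P_j\,\|\theta\|\,(z-\zeta)_+;B=1\big]+O(p\lambda^j\ell^2). \tag{20}$$

Given $\theta$, Gaussian integration by parts yields

$$\mathbb E_\zeta[\zeta(z-\zeta)_+]=-\Phi(z),\qquad \mathbb E_\zeta[\mathrm{He}_i(\zeta)(z-\zeta)_+]=h_i(z)\quad(i\ge2).$$

It remains to replace $z$ by $w$. On $\{B=1\}$ we have $z=w+w^2/(2\|\theta\|)$ with $\|\theta\|>c\lambda$. The numbers $z$ and $w$ have the same sign, and $|z|\ge|w|/2$. By the mean value theorem and Gaussian decay, uniformly on $\{B=1\}$,

$$\|\theta\|^2\Phi(z)=\|\theta\|^2\Phi(w)+O(\lambda)=O(\lambda^2),$$

$$\|\theta\|^{i+1}h_i(z)=\lambda^{i-1}\|\theta\|^2h_i(w)+O(\lambda^i)=O(\lambda^{i+1}).$$

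So, up to $O(p\lambda^j)$, the expectation in (20) equals

$$-\mathbb E[\|\theta\|^2\Phi(w);B=1]\quad\text{if }j=1,\qquad \lambda^{j-1}\mathbb E[\|\theta\|^2h_j(w);B=1]\quad\text{if }j\ge2.$$

On $\{B=0\}$, both $1-\Phi(w)$ and $h_j(w)$ are $O(\lambda^{-N})$ for every $N$. Also $(1-p)\mathrm{Var}(\theta_0)$ differs from $\mathbb E[\|\theta\|^2;B=0]-\|\mu\|^2$ by a negligible amount. Differentiating (11) and using (12) now gives (4) and (5).

**Step 5: Proof of (6).** The error in (5) with $j=2$ is too large for Theorem 1, so we estimate $\mathcal C$ directly. Let $d=a_1-a_0$. Then $\nabla q=q(1-q)d$, and

$$\mathrm{Cov}(\theta\,|\,Y)=(1-q)\,\mathrm{Cov}(\theta\,|\,Y,B=0)+q\,\mathrm{Cov}(\theta\,|\,Y,B=1)+q(1-q)\,dd^\top.$$

The mean squared Hilbert-Schmidt norms of the first two terms are at most $\mathcal C(\theta_0)$ and $p\,\mathcal C(\theta_1)$. Both are $O(\delta)$, by Step 1 and Lemma 1. For the third term this mean is

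$$T=\mathbb E[q^2(1-q)^2\|d\|^4]=\mathbb E[q(1-q)^2\|d\|^4;B=1].$$

The triangle inequality gives $\sqrt{\mathcal C(\theta)}=\sqrt T+O(\sqrt\delta)$. Therefore

$$\mathcal C(\theta)=(1+O(\lambda^{-1}))\,T+O(\lambda\delta). \tag{21}$$

We compare $T$ with

$$T'=\mathbb E\big[q(1-q)^2\,\|\theta\|^2\langle\theta,d\rangle;B=1\big].$$

On $\{B=1\}$ we have $d=\theta+Z-\widehat Z-a_0$ and $\|a_0\|\le c\lambda$. Since $\rho_1(1-q)\le\sqrt{\rho_0\rho_1}$, estimates (14) and (17) show that the complement of $\mathcal G$ contributes negligibly to both $T$ and $T'$. On $\mathcal G$, (13) gives $d=\theta+O(\ell)$. So the two integrands are positive there, with ratio $1+O(\ell/\lambda)$. Hence $T=(1+o(1))T'$ up to a negligible term.

Since $\nabla(1-q)^2=-2q(1-q)^2d$, Gaussian integration by parts gives

$$T'=-\tfrac12\,\mathbb E\big[\|\theta\|^3\,\zeta\,(1-q)^2;B=1\big].$$

If we replace $(1-q)^2$ by $\mathbf 1\{\zeta<z\}$, the right side becomes

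$$T''=\tfrac12\,\mathbb E[\|\theta\|^3\varphi(z);B=1].$$

We bound the cost of this replacement on three events.

- Outside $\mathcal G$ it is negligible, by (14), (16) and (17).
- On $\mathcal G\cap\{|\zeta-z|>\lambda^{-1/2}\}$, the two functions differ by at most $e^{-c\sqrt\lambda+C\ell^2}$, by (18). The cost is again negligible.
- On $\mathcal G\cap\{|\zeta-z|\le\lambda^{-1/2}\}$, we have $|\zeta|\le\ell$ and hence $\varphi(\zeta)\le2\varphi(z)$ for large $\lambda$. Integrating over $\zeta$ shows that the cost is $O(\ell\lambda^{-1/2})\,T''$.

Thus $T=(1+o(1))T''$ up to a negligible term.

Finally, when $|w|\le\ell$ we have $z^2-w^2=O(\ell^3/\lambda)$, so $\|\theta\|^3\varphi(z)=(1+o(1))\lambda\|\theta\|^2\varphi(w)$ uniformly. When $B=1$ and $|w|>\ell$, both expressions are $O(\lambda^{-N})$ for every $N$. The quantity $\mathbb E[\|\theta\|^2\varphi(w);B=0]$ is negligible. Together with (21), this proves (6). ∎

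### D. Proof of Lemma 3

By truncation, recentering and the continuity in Lemma 1, we may assume $\theta$ is bounded. Let $a=\mathbb E[\theta\,|\,Y]=\nabla\log f(Y)$ and $A=\mathrm{Cov}(\theta\,|\,Y)=\nabla^2\log f(Y)$.

Conditioning on $Y$ gives $\mathbb E\langle\theta,A\theta\rangle=\mathcal C(\theta)+\mathbb E\langle a,Aa\rangle\ge\mathcal C(\theta)$. By Gaussian integration by parts, followed by Hölder's and Jensen's inequalities,

$$\mathbb E\langle\theta,A\theta\rangle=\mathbb E\big[\|\theta\|\,\zeta\,\langle\theta,a\rangle\big]\le\big(\mathbb E\|\theta\|^3\,\mathbb E|\zeta|^{3/2}\big)^{2/3}\big(\mathbb E\|a\|^3\big)^{1/3}\le\mathbb E\|\theta\|^3.$$

This is the first bound in (7).

By Lemma 1, the function $e^{-2u}\mathcal M(e^u\theta)$ has derivative $-2e^{-2u}\mathcal C(e^u\theta)\ge-2e^u\,\mathbb E\|\theta\|^3$. It tends to $\mathbb E\|\theta\|^2$ as $u\to-\infty$. Integrating over $u\le0$ gives the second bound in (7). Equivalently, $\mathbb E\|a\|^2\le2\,\mathbb E\|\theta\|^3$.

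For (8), we show that each term on the right of (10) is bounded by a combination of the moments $\mathbb E\|\theta\|^m$ with $3\le m\le k+1$, with coefficients depending only on $k$. Each such moment is at most $\mathbb E\|\theta\|^3+\mathbb E\|\theta\|^{k+1}$.

By (9), the first term of (10) is a linear combination, over $1\le i\le j$, of

$$\mathbb E\big[\|\theta\|^i\,\mathrm{He}_i(\zeta)\log f(Y)\big]=\mathbb E\big[\|\theta\|^{i-1}\mathrm{He}_{i-1}(\zeta)\,\langle\theta,a\rangle\big].$$

For $i=1$ this equals $\mathbb E\|a\|^2\le2\,\mathbb E\|\theta\|^3$. For $i\ge2$, Hölder's inequality with exponents $\frac{i+1}i$ and $i+1$ bounds it by a constant times $\mathbb E\|\theta\|^{i+1}$.

Let $U_i=\mathbb E[\|\theta\|^i\mathrm{He}_i(\zeta)\,|\,Y]$. The other terms of (10) are linear combinations of expectations $\mathbb E\prod_lU_{i_l}$ with at least two factors and $m=\sum_li_l\le j$. Hölder's inequality with exponents $m/i_l$ bounds each by a constant times $\mathbb E\|\theta\|^m$. This suffices when $m\ge3$.

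The remaining case is $\mathbb EU_1^2$. Formula (10) with $j=2$ reads

$$2\,\mathbb E\|a\|^2+2\,\mathcal C(\theta)=\mathbb E\|a\|^2+\mathbb E\langle\theta,A\theta\rangle+\mathbb EU_1^2.$$

Hence $\mathbb EU_1^2\le\mathbb E\|a\|^2+\mathcal C(\theta)\le3\,\mathbb E\|\theta\|^3$. ∎

### E. Proof of Theorems 1 and 3

Let $r=r_t$ and $\lambda=2\sqrt{\log r}$. Then

$$\delta=r^{-2},\qquad s=\lambda^2\delta,\qquad \theta=\sqrt s\,X_0=\frac\lambda rX_0,\qquad w=\lambda\Big(1-\frac Rr\Big).$$

Condition (3) holds because $\mathbb E\|\theta\|^2=\lambda^2\delta\,\mathbb ER^2$. By (4) and dominated convergence, $\mathcal M(\theta)/s\to\mathrm{Var}(X_0)$. By (6),

$$\mathcal C(\theta)/s=(1+o(1))\,\Theta_2(r)+O(1/\lambda).$$

Since $\frac{2s+\alpha}{s+\alpha}\to\kappa_2$, Theorem 1 follows from (2).

Now assume $\tau_k<\infty$. Then $p=\mathbb P(R>\frac r{10k})=O(s\lambda^{-k-1})$, so the error terms in (5) are $o(s)$. For $2\le j\le k$ we obtain

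$$\mathcal I_j(\theta)=2^{j-1}s\big(\mathrm{Var}(X_0)-\Theta_j(r)+o(1)\big).$$

Fix $0<\eta<1$. Since the variance is finite and $h_j$ has Gaussian decay, the event $|R/r-1|\ge\eta$ contributes $o(1)$ to $\Theta_j(r)$. The complementary event contributes at most

$$\beta_j(1+\eta)^2\,r^2(\log r)^{\frac{j-1}2}\,\mathbb P(R>(1-\eta)r).$$

The absolute value of its contribution obeys the same bound with $\max|h_j|$ in place of $\beta_j$. Therefore $\Theta_j(r)\to0$ for $j<k$. Letting $\eta\to0$ also gives

$$\limsup_{r\to\infty}\Theta_k(r)\le\beta_k\tau_k. \tag{22}$$

We insert these estimates into (1), noting that $b_{k,j}=O((s+\alpha)^k)$. The coefficient of $\mathrm{Var}(X_0)$ is

$$\sum_{j=1}^k b_{k,j}\,2^{j-1}s=(-1)^k\frac{d^k}{dt^k}\frac{s(t)}2=(\kappa_k+o(1))\,2^{k-1}s(s+\alpha)^k.$$

This proves the formula in Theorem 3, and (22) gives the sign. The moment condition implies $\tau_k=0$, by Markov's inequality and dominated convergence. ∎

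### F. Proof of Corollary 1

Conditions 1 and 2 are the case $k=2$ of Theorem 3.

Under condition 3, let $g$ be the density. Since $g$ is eventually nonincreasing and the variance is finite,

$$x^3g(x)\le8\int_{x/2}^xv^2g(v)\,dv\to0.$$

The event $R<r/2$ contributes $o(1)$ to $\Theta_2(r)$. The rest contributes at most $\frac r2\sup_{x\ge r/2}x^2g(x)$, which tends to zero. Hence $\Theta_2(r)\to0$, and Theorem 1 applies. ∎

### G. Proof of Theorem 2

Let $U(r)=\mathbb E[R^2;R\le r]$. Then $Q(r)=U(r)/r^2+\mathbb P(R>r)$ is locally absolutely continuous, with $Q'=-2U/r^3$.

The Feller condition gives $U(r)\ge\varepsilon r^2Q(r)$ for some $\varepsilon>0$ and all large $r$. Hence $Q(r)=O(r^{-2\varepsilon})$. So $X_0$ has a finite moment of some positive order, and mutual information is finite. Since $r^2Q(r)$ is nondecreasing, $\lambda(r)/r\to0$. The solution $r$ in the theorem therefore exists for large $t$ and tends to infinity.

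Apply Lemma 2 with $k=2$, $\lambda=\lambda(r)$ and $\theta=\lambda X_0/r$. Here $\delta=Q(r)$, and the left side of (3) equals $\lambda^2\delta$. The main term of (4) satisfies

$$\mathbb E[\|\theta\|^2\Phi(w)]\ge\tfrac12sU(r)\ge\tfrac\varepsilon2\lambda^2\delta.$$

For every fixed $x>0$, the Cauchy-Schwarz inequality gives $\|\mu\|\le\sqrt s\,\big(x+\sqrt{U(r)\,\mathbb P(R>x)}\big)$. Since $U(r)\to\infty$ and $x$ is arbitrary, $\|\mu\|^2=o(sU(r))$.

The additive errors in (4) and (6) are $o(\lambda^2\delta)$. Therefore

$$\frac{\mathcal C(\theta)}{\mathcal M(\theta)}=(1+o(1))\,\Xi(r)+o(1).$$

The theorem follows from (2) and the identity $-\frac d{dt}I(X_0;X_t)=(s+\alpha)\mathcal M(\theta)$. ∎

### H. Proof of Theorem 4

We may assume $X_0$ is centered. Let $L=(M_{k+1}/M_2)^{1/(k-1)}$. Hölder's inequality gives $M_3\le LM_2$. So if $\theta=\sqrt s\,X_0$ and $\sqrt sL\le1$, then

$$\mathbb E\|\theta\|^3+\mathbb E\|\theta\|^{k+1}\le2\sqrt sL\;\mathbb E\|\theta\|^2.$$

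The condition on $t$ is equivalent to $sL^2\le1/C_k$. If $C_k\ge\max\{1,4A_k^2\}$, then (8) gives $\mathcal I_j(\theta)\ge0$ for $1\le j\le k$. The claim follows because the coefficients in (1) are nonnegative.

For $k=2$, (7) gives $\mathcal M-\mathcal C\ge sM_2(1-3\sqrt sL)$, so $C_2=9$ suffices. ∎

### I. Proof of Theorem 5

Let $T=(1+\eta)\kappa_kn/\beta_k$. For a sequence $e<x_1<x_2<\cdots$, set

$$p_i=\frac{T}{x_i^2(\log x_i)^{(k-1)/2}}.$$

Let $G\sim\mathcal N(0,I)$, and let $e_1$ be a unit vector. The assumption on $\psi$ gives $\mathbb E\,\psi(\|xe_1+G\|)=o(x^2\log^{(k-1)/2}x)$. We can therefore let the $x_i$ grow so fast that $x_{i+1}/x_i\to\infty$ and

$$\sum_ip_i<1,\qquad \sum_ip_ix_i^2<\eta n,\qquad \sum_ip_i\,\mathbb E\,\psi(\|x_ie_1+G\|)<\infty.$$

Let $V$ be independent of $G$, equal to each of $\pm x_ie_1$ with probability $p_i/2$, and equal to zero otherwise. Set $X_0=V+G$. Then $\mathbb E\,\psi(R)<\infty$, the Fisher information of $X_0$ is at most $n$, and

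$$n\le\mathrm{Var}(X_0)<(1+\eta)n.$$

We have $\mathbb P(R>r)\le\mathbb P(\|V\|>r-\sqrt r)+\mathbb P(\|G\|>\sqrt r)$ and $\sum_{l\ge i}p_l\sim p_i$. Hence $\tau_k\le T$, which gives the stated bound on $\tau_k$.

Now let $r\in[x_i/2,2x_i]$ with $i\to\infty$. Up to $o(1)$, only the event $r/2\le R\le2r$ contributes to $\Theta_k(r)$. For large $i$, this event requires either $\|V\|=x_i$ or $\|G\|\ge x_i/8$. The second alternative contributes $o(1)$. Since $h_k$ is bounded and Lipschitz,

$$\Theta_k(r)=T\,h_k\Big(2\sqrt{\log r}\,\Big(1-\frac{x_i}r\Big)\Big)+o(1)$$

uniformly in this range.

For large $i$, the argument of $h_k$ passes through a maximizer of $h_k$. There $\Theta_k(r)=\beta_kT+o(1)$, and $\beta_kT>\kappa_k\mathrm{Var}(X_0)$. At $r=2x_i$ we have $\Theta_k(r)=o(1)$. By Theorem 3, the $k$-th derivative has opposite signs at the two corresponding times. ∎

### J. Proof of Theorem 6

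Fix $s=s(t)$, a maximizer $x_*$ of $h_k$, and a constant $T>0$. For large $\lambda$, let $\theta$ be a real random variable equal to each of $\pm(\lambda-x_*)$ with probability $\delta/2$, and equal to zero otherwise. Lemma 2 in dimension one gives

$$\mathcal I_k(\theta)=-(\beta_k+o(1))\,\lambda^{k+1}\delta,\qquad \mathcal I_j(\theta)=o(\lambda^{k+1}\delta)\quad(1\le j<k).$$

Take $m=\lceil T\lambda^{-k-1}\delta^{-1}\rceil$ independent copies $\theta^1,\dots,\theta^m$ of $\theta$, and an independent uniform sign $\sigma$. Define

$$X_0=\big(\sigma,\ \theta^1/\sqrt s,\ \dots,\ \theta^m/\sqrt s\big)\in\mathbb R^{m+1}.$$

Mutual information is additive over independent coordinates. By (1), as $\lambda\to\infty$,

$$(-1)^k\frac{d^k}{dt^k}I(X_0;X_t)\to D-(s+\alpha)^k\beta_kT.$$

Here $D$ is the contribution of the first coordinate, which does not depend on $\lambda$ or $T$. We choose $T$ so that this limit is negative.

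The number $S$ of nonzero $\theta^i$ is binomial with mean $O(\lambda^{-k-1})$, so each of its moments is $O(\lambda^{-k-1})$. Since $\|X_0\|^2=1+(\lambda-x_*)^2S/s$,

$$1\le M_2\le M_b=1+O(\lambda^{b-k-1}).$$

As $b<k+1$, any sufficiently large $\lambda$ gives the required example. ∎
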